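# SMat-Attention by Counting Paths: A Short Proof and a Linear-Time Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention mask should offer rich access patterns and still be cheap to apply. Anand, Ateyeh, Wang and Soljačić achieve both with SMat-Attention, a family of causal masks of VC dimension $d$. Their main theorem computes the forward and backward passes on $T$ tokens in $O(T^{2-3/d}+T)$ work. We give a short proof of this theorem, including its memory bound and its dependence on all parameters. The mask counts the paths in a small directed graph. The forward pass is one sweep over the edges, and the backward pass is three more sweeps, two of them with the edges reversed. Replacing one group of edges lowers the work to $O(T)$ for every fixed $d$, a bound previously known for $d\le3$. We also shorten the proof that the masks have VC dimension $d$.

## 1 Introduction

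Attention (Vaswani et al., 2017) lets each token take a weighted average of the values at other positions. When the weights factor through feature vectors $\phi_i,\psi_j$, the output under a mask $\mathbf M$ is

$$
o_i=\frac{\sum_j \mathbf M_{ij}\langle\phi_i,\psi_j\rangle v_j}{\sum_j \mathbf M_{ij}\langle\phi_i,\psi_j\rangle}. \tag{1}
$$

For the ordinary causal mask, running sums evaluate (1) in linear time (Katharopoulos et al., 2020). Other masks are tractable whenever they admit fast matrix-vector products (Choromanski et al., 2022).

Anand et al. (2026) build such masks from points and hyperplanes over a finite field. Their main result, Theorem 3.2, bounds the work and memory of a chunkwise algorithm and of its backward pass. Their proof, the only earlier one we know, treats the stages of the algorithm separately. It derives adjoints for pooling, tabulation, reading, the local tiles, the scan and the outer products. It also uses biregularity of the incidence structure to bound the transposed tabulation. This raises a question: *does one property of the mask account for all of these calculations?*

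One property does suffice: $\mathbf M_{ij}$ is the number of paths from key $j$ to query $i$ in a graph with few edges and few inner nodes. We obtain the following results.

1. We prove the main theorem in full from one elementary lemma (Appendix B) and one table of edges (Appendix D). Apart from the final division, no stage of the algorithm is differentiated. The only geometric input is the number of hyperplanes through a point.
2. We reprove the VC-dimension theorem by a single dual-basis argument. We also include the decoding theorem, so all three theorems of that paper are covered.
3. We improve the work from $O(T^{2-3/d}+T)$ to $O(T)$ for every fixed $d$, within the same memory bound. Only one row of the table changes. The new row adapts a dynamic program of Feldman et al. (2022).

The masks and the forward algorithm are due to Anand et al. (2026). Path-counting networks and the gradient identities we use are also known, and Appendix A gives their sources. The proofs rely on no outside results.

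## 2 Preliminaries

**Finite-feature attention.** Let $\phi_i,\psi_j\in\mathbb R^r_{\ge0}$, with any key gate absorbed into $\psi_j$, and let $v_j\in\mathbb R^{d_v}$. Put $p=d_v+1$, $\bar v_j=(v_j,1)\in\mathbb R^p$ and $Z_j=\psi_j\bar v_j^\top$. For arbitrary real sequences $\alpha_i,\beta_j\in\mathbb R^r$ and $\gamma_j\in\mathbb R^p$, define

$$
\mathsf A_{\mathbf M}(\alpha,\beta,\gamma)_i=\sum_j \mathbf M_{ij}\langle\alpha_i,\beta_j\rangle\gamma_j .
$$

The *forward pass* computes $\bar y=\mathsf A_{\mathbf M}(\phi,\psi,\bar v)$ and $o_i=\bar y_{i,1:d_v}/\bar y_{i,p}$, which is (1). The *backward pass* also receives $\bar y$ and the gradients $\partial\mathcal L/\partial o_i$ of a loss $\mathcal L$. It returns the gradients with respect to $\phi$, $\psi$ and $v$.

**Cost model.** We use the accounting of Anand et al. (2026). The parameter $d$ is fixed. Real, field and index operations have unit cost, and the feature maps are not charged. Working memory excludes the per-token inputs and outputs, and at most one local tile is held at a time.

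**VC dimension of a mask.** The *trace* of row $i$ on a set $J$ of columns is $\{j\in J:\mathbf M_{ij}=1\}$. The set $J$ is *shattered* if each of its subsets is a trace. We write $\mathrm{VC}(\mathbf M)$ for the largest size of a shattered set.

**Networks.** A *network* is a directed acyclic graph whose nodes are $T$ *keys* with no incoming edges, $T$ *queries* with no outgoing edges, and some *inner nodes*. It *realizes* $\mathbf M$ if there are exactly $\mathbf M_{ij}$ paths from key $j$ to query $i$. An edge from a key to a query is *direct*.

A network comes with a *schedule*: an ordering of its edges in which those entering any node precede those leaving it. We require that the schedule can be generated, forwards or backwards, with $O(1)$ work per edge and $O(1)$ words. Our schedules are plain nested loops, so they have this property.

## 3 SMat-Attention

**Block form.** Fix a chunk width $c$. The first $n=c\lfloor T/2c\rfloor$ tokens form the *distant* block and the other $m=T-n$ form the *recent* block, where $n,m=\Theta(T)$. With $\mathbf L_n$ and $\mathbf L_m$ the lower-triangular all-ones matrices,

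$$
\mathbf M^{(d)}=\begin{pmatrix}\mathbf L_n&\mathbf 0\\ \mathbf G&\mathbf L_m\end{pmatrix}.
$$

**The construction of $\mathbf G$.** For $d\ge2$, take a prime $q=\Theta(T^{1/d})$. Let $\mathcal A$ be the set of vectors in $\mathbb F_q^{d-1}$ whose first nonzero coordinate is $1$, so that

$$
|\mathcal A|=1+q+\dots+q^{d-2}\le 2q^{d-2}. \tag{2}
$$

Each distant key $j$ has a *profile* $\operatorname{prof}(j)\in\mathbb F_q^{d-1}$. Each recent query $n+i$ has a *type* $\operatorname{type}(i)=(a,b)\in\mathcal A\times\mathbb F_q$, which names the hyperplane $a^\top x=b$. We set $\mathbf G_{ij}=1$ if $\operatorname{prof}(j)$ lies on this hyperplane, and $\mathbf G_{ij}=0$ otherwise. Read as a base-$q$ numeral, a profile or type is an array address below $2q^{d-1}$.

For $d=1$ there is one profile and one type, and $\mathbf G$ is all ones.

**The witness condition.** For $d\ge2$, the construction includes the following requirement, which is used only for the VC lower bound. There are distant keys $j_1,\dots,j_{d-1}$ whose profiles are the standard basis vectors $e_1,\dots,e_{d-1}$, and there is an index $\tau\in[m]$. For each $R\subseteq[d-1]$, a hyperplane containing exactly those $e_\ell$ with $\ell\in R$ is the type of some $i_R^-<\tau$ and of some $i_R^+\ge\tau$.

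Theorems 3.1–3.3 are those of Anand et al. (2026), with the same numbers.

**Theorem 3.1 (Properties of the masks).** *For $T\ge2$ and $1\le d<\lfloor\log_2T\rfloor$: (i) $\mathbf M^{(d)}$ is binary and causal, with ones on the diagonal; (ii) $\mathbf M^{(1)}=\mathbf L_T$; (iii) $\mathrm{VC}(\mathbf M^{(d)})=d$; (iv) $\mathbf M^{(d)}$ has $\Theta(T^2)$ nonzero entries.*

Appendix C contains the proof.

### 3.1 Chunkwise SMat-attention

Cut $[T]$ into consecutive chunks $I_1,\dots,I_N$ of width $c$, where $N=\lceil T/c\rceil$ and the last chunk may be shorter. Since $c$ divides $n$, each chunk lies in one block. The forward algorithm is as follows, with its original line numbers.

> **Algorithm 1** (Anand et al., 2026). All sums start at zero.
>
> 1. Evaluate the features. Each $Z_j$ is formed when it is used.
> 2. For each $j\le n$, add $Z_j$ to $F_{\operatorname{prof}(j)}$.
> 3. For each $a\in\mathcal A$ and $x\in\mathbb F_q^{d-1}$, add $F_x$ to $U_{a,a^\top x}$. If $d=1$, copy the single $F$ to the single $U$.
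> 4. For each $i\in[m]$, add $U_{\operatorname{type}(i)}^\top\phi_{n+i}$ to $\bar y_{n+i}$.
> 5. For each chunk, compute $D_u=\sum_{j\in I_u}Z_j$.
> 6. By a prefix scan, compute $S_u$, the sum of the $D_{u'}$ over earlier chunks of the same block.
> 7. For each $i\in I_u$, add $S_u^\top\phi_i+\sum_{j\in I_u,\,j\le i}\langle\phi_i,\psi_j\rangle\bar v_j$ to $\bar y_i$, and normalize.

Line 3 is written out as in their Algorithm 2.

**Theorem 3.2 (Chunkwise SMat-attention).** *Fix $d\ge1$, and suppose that all normalizers $\bar y_{i,p}$ are positive. For large $T$, Algorithm 1 returns $o_1,\dots,o_T$ for the mask $\mathbf M^{(d)}$ with*

$$
O\big((T^{2-3/d}+T)\,rp+Tc(r+p)\big)\ \text{work and}\ \ O\big((T^{1-1/d}+T/c)\,rp+c^2\big)\ \text{words of working memory.}
$$

*The backward pass satisfies the same two bounds.*

The proof, in Appendix D, draws an edge for each addition in Algorithm 1 and applies Lemma 1 of Appendix B.

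### 3.2 Memory-efficient decoding

The table $U$ is final once the distant block has been read, so it can serve as a cache.

**Theorem 3.3 (Streaming decoding).** *In the setting of Theorem 3.2, let $T$ be known in advance. After the distant block has been processed, a cache of $O(T^{1-1/d}rp)$ words suffices to decode each further token in $O(rp)$ time.*

Appendix E contains the proof.

### 3.3 Linear-time tabulation

The term $T^{2-3/d}$ comes only from line 3, which treats each direction $a$ separately. Directions that agree in their first few coordinates can share partial sums.

**Theorem 3.4 (Linear work for every $d$).** *In the setting of Theorem 3.2, line 3 can be implemented so that both passes take $O(Trp+Tc(r+p))$ work, within the same memory bound. For $c\le\min(r,p)$, the work is $O(Trp)$.*

Appendix D contains the proof.

## 4 Conclusion and Future Work

The work of SMat-Attention is controlled by the edges of one network, and its working memory by the inner nodes. Reversing the edges preserves both counts, so the backward pass needs no separate cost analysis. With a better network the work is linear in $T$ for every fixed $d$, although the constant and the memory exponent still grow with $d$.

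These results concern the hard-routing masks, and we have not revisited the gated or learned extensions. We have also not implemented the layered tabulation. Whether it is faster on a GPU at practical lengths remains to be tested.

---

**Outline of the Appendices.**

- Appendix A discusses earlier work.
- Appendix B proves the network lemma.
- Appendix C determines the VC dimension.
- Appendix D proves the main theorem and its linear-time improvement.
- Appendix E treats decoding.

## A Related Work

| | Work of each pass | Backward argument |
|---|---|---|
| Anand et al. (2026) | $O((T^{2-3/d}+T)rp+Tc(r+p))$ | one adjoint per stage |
| Theorem 3.2, as proved here | the same | reverse the edges |
| Theorem 3.4 | $O(Trp+Tc(r+p))$ | reverse the edges |

**Structured masks.** Choromanski et al. (2022) reduce masked kernel attention to multiplication by the mask. Their reduction concerns the forward pass and stores a state for every token, so it does not give the memory bound of Theorem 3.2. Dao and Gu (2024) write masked attention as a single tensor contraction, which displays the symmetry used in Lemma 1. Lahoti et al. (2025) use masks given by path sums in a graph on the tokens.

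**Gradients of linear attention.** For the causal mask, the identities (3) below are the gradient formulas of Katharopoulos et al. (2020, Section 3.3.1). The idea of serving both passes of linear attention with one routine appears in *Accelerating linear attention design by unifying forward & backward propagation* (2025).

**Networks and transposition.** Our networks are the SUM circuits, or path-counting rectifier networks, surveyed by Jukna and Sergeev (2013). Transposing a matrix by reversing edges is the classical transposition principle. Lemma 1 combines it with the gradient formulas and keeps track of memory.

**Sums over hyperplanes.** Feldman et al. (2022, Theorem 3.3) compute all hyperplane sums in a finite projective space by dynamic programming over coordinates, in the style of Yates (1937). The layers in the proof of Theorem 3.4 are an affine form of their recursion. We constrain only the first coordinate of a direction, which avoids their field divisions and case split.

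## B Auxiliary Lemma

**Lemma 1.** *Let $\mathbf M$ be realized by a network with $s$ inner nodes, $e_0$ direct edges and $e$ other edges. If all normalizers are positive, then the forward and backward passes each take*

$$
O\big((s+e)\,rp+(T+e_0)(r+p)\big)\ \text{work and}\ \ O\big((s+1)\,rp\big)\ \text{words.}
$$

*Proof.* **Forward pass.** We compute $\mathsf A_{\mathbf M}(\alpha,\beta,\gamma)$ for arbitrary real inputs. Key $j$ has the value $\beta_j\gamma_j^\top$, which is formed on demand. Each inner node has an $r\times p$ register. Registers and outputs start at zero.

Sweep through the schedule, writing $X$ for the value at the tail of the current edge. An edge into an inner node adds $X$ to its register. An edge into query $i$ adds $X^\top\alpha_i$ to output $i$.

Every node is complete before it is read. By induction along the schedule, an inner node ends up with one copy of $\beta_j\gamma_j^\top$ for each path reaching it from key $j$. Output $i$ therefore ends up as $\sum_j\mathbf M_{ij}\langle\alpha_i,\beta_j\rangle\gamma_j$.

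A direct edge just adds $\langle\alpha_i,\beta_j\rangle\gamma_j$, at cost $O(r+p)$. Any other edge costs $O(rp)$. Taking $(\alpha,\beta,\gamma)=(\phi,\psi,\bar v)$ and normalizing gives the forward pass within the stated bounds.

**Backward pass.** Put $w_i=\partial\mathcal L/\partial o_i$. By the quotient rule,

$$
g_i:=\frac{\partial\mathcal L}{\partial\bar y_i}=\frac{\big(w_i,\,-\langle w_i,o_i\rangle\big)}{\bar y_{i,p}},
$$

which we compute in $O(p)$ work whenever an edge needs it. By the chain rule, the required gradients are those of

$$
\sum_i\langle g_i,\bar y_i\rangle=\sum_{i,j}\mathbf M_{ij}\langle\phi_i,\psi_j\rangle\langle g_i,\bar v_j\rangle
$$

with $g$ held fixed. This expression is linear in each of $\phi$, $\psi$ and $\bar v$, so

$$
\nabla_\phi\mathcal L=\mathsf A_{\mathbf M}(g,\bar v,\psi),\qquad
\nabla_\psi\mathcal L=\mathsf A_{\mathbf M^\top}(\bar v,g,\phi),\qquad
\nabla_{\bar v}\mathcal L=\mathsf A_{\mathbf M^\top}(\psi,\phi,g). \tag{3}
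$$

Reversing the edges and the schedule gives a network for $\mathbf M^\top$ with the same $s$, $e$ and $e_0$. Thus each term of (3) is one sweep. The first two sweeps exchange $r$ and $p$, which does not change the bounds. Dropping the last coordinate of $\nabla_{\bar v}\mathcal L$ gives $\nabla_v\mathcal L$. ∎

## C VC Dimension of the Masks

*Proof of Theorem 3.1.* Parts (i) and (ii) are read off the block form. The two triangles contain at least $(n^2+m^2)/2\ge T^2/4$ ones, which gives (iv). For $d=1$ the rows are nested and column $2$ is shattered, so $\mathrm{VC}=1$. Now let $d\ge2$.

**Upper bound.** Suppose that $J=\{t_0<\dots<t_d\}$ is shattered. For each $k<d$, choose a row with trace $J\setminus\{t_k\}$. It contains $t_d$ but not $t_k$, so its entry in column $t_k$ is a zero below the diagonal. Such zeros occur only in $\mathbf G$. Hence the row is recent and $t_k$ is distant.

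Let $f_k(x)=a^\top x-b$, where $(a,b)$ is the type of this row, and let $z_k=\operatorname{prof}(t_k)$. Then

$$
f_k(z_\ell)\ne0\iff k=\ell\qquad(0\le k,\ell<d).
$$

The affine functions on $\mathbb F_q^{d-1}$ form a space of dimension $d$. So the $f_k$ are a basis of it, and only the zero function vanishes at every $z_\ell$.

If $t_d$ is distant, its profile is a zero of every $f_k$, and hence of the constant function $1$. If $t_d$ is recent, a row with trace $J$ is recent, and its type gives a nonzero affine function vanishing at every $z_\ell$. Both are impossible.

**Lower bound.** Take $J=\{j_1,\dots,j_{d-1},n+\tau\}$ from the witness condition. Row $n+i_R^-$ has trace $\{j_\ell:\ell\in R\}$, and row $n+i_R^+$ has that trace together with $n+\tau$. As $R$ varies, these are all the subsets of $J$. ∎

## D Chunking Proofs

*Proof of Theorem 3.2.* Take $F_x$, $U_{a,b}$, $D_u$ and $S_u$ as inner nodes, with the following edges.

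| Line | Edges | Number |
|---|---|---|
| 2 | key $j\to F_{\operatorname{prof}(j)}$, for $j\le n$ | $n$ |
| 3 | $F_x\to U_{a,a^\top x}$, for all $a\in\mathcal A$ and all $x$ | $\lvert\mathcal A\rvert q^{d-1}$ (one if $d=1$) |
| 4 | $U_{\operatorname{type}(i)}\to$ query $n+i$, for $i\in[m]$ | $m$ |
| 5 | key $j\to D_u$, for $j\in I_u$ | $T$ |
| 6 | $D_u\to S_{u+1}$ and $S_u\to S_{u+1}$, for $I_u,I_{u+1}$ in one block | at most $2N$ |
| 7 | $S_u\to$ query $i$, for $i\in I_u$ | $T$ |
| 7 | key $j\to$ query $i$, for $j\le i$ in one chunk | at most $Tc$ |

Reading the table from top to bottom, with $u$ increasing in line 6, gives a schedule. The sweep of Lemma 1 along this schedule is Algorithm 1.

**Correctness.** There is at most one path from key $j$ to query $i$, and it is of one of three kinds.

- A direct edge exists exactly when $j\le i$ and both lie in the same chunk.
- A path $j\to D_u\to S_{u+1}\to\dots\to S_{u'}\to i$ exists exactly when $j$ lies in an earlier chunk of the same block as $i$.
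- A path $j\to F_x\to U_{a,b}\to i$ exists exactly when $j\le n<i$ and $\mathbf G_{i-n,j}=1$.

The first two kinds give $\mathbf L_n$ and $\mathbf L_m$, and the third gives $\mathbf G$. So the network realizes $\mathbf M^{(d)}$.

**Cost.** By (2), $q=\Theta(T^{1/d})$ and $N\le2T/c$,

$$
s=O(T^{1-1/d}+T/c),\qquad e=O(T^{2-3/d}+T),\qquad e_0\le Tc .
$$

Lemma 1 now gives the work and memory bounds for both passes. Evaluating the direct edges of a chunk together, as a $c\times c$ tile, takes the same order of work and $c^2$ further words. ∎

*Proof of Theorem 3.4.* For $d=1$, Theorem 3.2 already gives the claim. For $d\ge2$, replace the edges of line 3 by layers that exchange the coordinates of $x$ for those of $a$, one at a time, while accumulating $a^\top x$.

Layer $0$ consists of the nodes $F_x$, written $(x;0)$. For $1\le k\le d-1$, layer $k$ consists of the tuples

$$
(a_1,\dots,a_k,x_{k+1},\dots,x_{d-1};\sigma)\in\mathbb F_q^{d}\qquad\text{with } a_1\in\{0,1\}.
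$$

From each node of layer $k-1$, and for each permitted value of $a_k$, draw the edge

$$
(a_1,\dots,a_{k-1},x_k,\dots,x_{d-1};\sigma)\ \longrightarrow\ (a_1,\dots,a_k,x_{k+1},\dots,x_{d-1};\sigma+a_kx_k).
$$

Schedule these edges layer by layer. Every $a\in\mathcal A$ has $a_1\in\{0,1\}$, so we may identify $U_{a,b}$ with the node $(a;b)$ of the last layer.

A path from $F_x$ to the last layer is a choice of $a$, and it ends at $(a;a^\top x)$. So there is one path from $F_x$ to $U_{a,b}$ if $a^\top x=b$, and none otherwise. The network therefore still realizes $\mathbf M^{(d)}$.

Each layer has at most $2q^{d-1}$ nodes, and each node sends at most $q$ edges to the next layer. Thus the bound on $s$ is unchanged, and line 3 now has at most $2(d-1)q^d=O(T)$ edges. Lemma 1 applies with $e=O(T)$. Finally, $c\le\min(r,p)$ implies $c(r+p)\le2rp$. ∎

## E Decoding

This argument is the one given by Anand et al. (2026).

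*Proof of Theorem 3.3.* By the block form,

$$
\bar y_{n+i}=\Big(U_{\operatorname{type}(i)}+\sum_{n<j\le n+i}Z_j\Big)^{\!\top}\phi_{n+i}.
$$

The table $U$ depends only on distant tokens and holds $O(T^{1-1/d})$ matrices of size $r\times p$. Keep this table and the running sum. Each new token then needs one update, one lookup, one matrix-vector product and one normalization, for $O(rp)$ time in total. ∎
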